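\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\par\noindent{\bf Proof.} }{\hfill$\scriptstyle\blacksquare$\par\medskip}
\newcommand{\Av}{\mathcal A_N}

\title{About the worst-case error of imitative logit dynamics in the traffic flow distribution model with monotone costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section[Traffic flow distribution model with monotone costs]{Traffic flow distribution model with monotone costs\footnote{The model comes from \cite{Sm}, \cite{Da} and the dynamics from \cite{GN}.}}

Take a directed graph with one origin--destination pair and a set $P$ of $m$ routes. Let $x_p$ be the share of the $d$ drivers who use route $p$, so that $x$ lies in the unit simplex $X$. The arc flows are $y=\Theta x$ and the route costs are $G(x)=\Theta^\top\tau(y)$, where $\Theta$ is the arc--route incidence matrix. The Nash--Wardrop equilibria are the zeros of the \emph{gap}
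$$
D(x)=\sum_{p}x_pG_p(x)-\min_pG_p(x),
$$
which is the time that the average driver loses against the best route. In Beckmann's model $\tau_e$ depends on $y_e$ alone and $G$ has a convex potential. When streams interact, for instance at junctions, there may be no potential. The usual assumption is then that $G$ is \emph{monotone}:
$$
\langle G(x)-G(x'),x-x'\rangle\ge0,\qquad x,x'\in X.
$$

Gasnikova and Nagapetyan \cite{GN} consider the following behaviour. On day $n$ each driver revises with probability $\gamma_n$, and then picks a route with weight equal to its popularity times $e^{-G_p/T}$. We study the deterministic large-population form of this rule, in which numbers of drivers are replaced by their expectations:
\begin{equation}\label{rec}
x(n+1)=(1-\gamma_n)x(n)+\gamma_n\hat q(n),\qquad
\hat q_p(n)\propto\max\Big\{x_p(n),\frac1{dn}\Big\}e^{-G_p(x(n))/T}.
\end{equation}
Here $\hat q(n)\in X$. We always assume $0<\gamma_n\le1$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$, and we write
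$$
\Av(F)=\sum_{n\le N}\gamma_nF(x(n))\Big/\sum_{n\le N}\gamma_n .
$$

Theorem 1 of \cite{GN} asserts convergence to equilibrium in Beckmann's model for sufficiently small temperature $T$. The popularity factor is there to remove the bias of the ordinary logit rule, whose limiting gap is at most $T\ln m$ for all smooth monotone costs (see the end of Section \ref{s4}). We show that the convergence does not extend to monotone costs, even strictly monotone ones. In the worst case the popularity factor raises the long-run average gap from $T\ln m$ to about $Tm$.

\begin{theorem}\label{t1}
Let $G$ be $C^1$ near $X$ and monotone on $X$. Then for all $T>0$, $d$ and $x(1)$,
$$
\limsup_{N\to\infty}\Av(D)\le Tm .
$$
\end{theorem}

\textbf{Example 1 (Cyclic priorities).} Take $m$ parallel arcs, indexed by $p\in\mathbb Z_m$ with $m$ odd, and for $L>0$ put
\begin{equation}\label{ring}
G_p(x)=L(2+x_{p+1}-x_{p-1})+\varphi(x_p-1/m),
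\end{equation}
where $\varphi(s)$ is one of the functions $0$, $Ts/2$, $Ls^3$. Each stream is hindered more than average by the next one and less than average by the previous one. The costs are monotone, and the uniform flow is the only equilibrium. For $\varphi(s)=Ls^3$ they are strictly monotone and do not depend on $T$.

\begin{theorem}\label{t2}
In Example 1 let $m\ge401$ and $0<T\le L/(2000m^2)$. There is a nonempty open set of initial flows $x(1)$ such that, if $\sup\gamma_n$ and $1/d$ are sufficiently small, then
$$
\liminf_{n\to\infty}D(x(n))\ge \frac{Tm}3,\qquad
\liminf_{N\to\infty}\Av(D)\ge T(m-C),
$$
where $C$ is an absolute constant. If $\varphi=0$, then any given $x(1)$ with positive coordinates and a unique cheapest route has this property for all sufficiently small $T$.
\end{theorem}

So Theorem \ref{t1} is sharp up to an additive term $CT$. Lowering the temperature does not restore convergence, and for $\varphi=0$ almost every initial flow fails once $T$ is low enough. With enough routes the loss is a fixed fraction of the travel time.

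\begin{corollary}\label{c1}
For every $T\le10^{-5}$ there are smooth monotone costs with values in $[1,2]$, on at most $1/(30T)$ parallel arcs, such that $\liminf D(x(n))>0.01$ for a nonempty open set of initial flows, provided $\sup\gamma_n$ and $1/d$ are sufficiently small.
\end{corollary}

One might hope to replace the number of routes in Theorem \ref{t1} by a polynomial in the number of arcs. The next example rules this out.

\medskip
\textbf{Example 2 (A chain of junctions).} The network $\Gamma_k$ consists of $m_0$ parallel arcs, followed in series by $k$ triples of parallel arcs. It has $m_0+3k$ arcs and $m=3^km_0$ routes.

\begin{theorem}\label{t3}
For every $\varepsilon\in(0,1)$ there is $m_0$ with the following property. For all $k\ge0$ and $T>0$ there are affine, strongly monotone arc costs on $\Gamma_k$, positive on feasible flows, and a nonempty open set of initial flows for which
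$$
\liminf_{n\to\infty}D(x(n))\ge(1-\varepsilon)\,T\,3^km_0 ,
$$
provided $\sup\gamma_n$ and $1/d$ are sufficiently small.
\end{theorem}

The costs in these examples have no potential, so the examples say nothing against convergence in Beckmann's model itself. The costs are also steep compared with $T$: the route shares oscillate close to their equilibrium values, and the large error is in the travel times. The proof of Theorem \ref{t3} gives no explicit bound on the coefficients.

The continuous-time version of (\ref{rec}) is known as the imitative logit dynamics \cite{HW}, \cite{Sa}. It approaches the best response dynamics as $T\to0$ and, after a change of time, the replicator dynamics as $T\to\infty$. The closest earlier work is that of Hofbauer and Sandholm \cite{HS}. It covers convergence of both limiting dynamics for strictly monotone costs (from interior states, for the replicator), and shows that a specially constructed excess payoff dynamics can cycle in a monotone game. Our oscillation resembles the Shapley polygons of best response dynamics in non-monotone games \cite{GH}. In routing, instability is known to arise from large steps \cite{CF} and from heterogeneous users \cite{CC}, whereas here the steps vanish and the drivers are identical. We know of no earlier counterexample for the imitative logit dynamics with monotone costs, nor of an estimate of its error.

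\section{Proof of Theorem \ref{t1}}

Below $C$ denotes absolute constants and $|\cdot|$ is the Euclidean norm. Put
$$
g=-G/T,\qquad u_p=g_p-\ln\sum_rx_re^{g_r},\qquad q_p=x_pe^{u_p},\qquad v=q-x .
$$
A dot denotes the derivative along the equation
\begin{equation}\label{ode}
\dot x=q(x)-x ,
\end{equation}
whose time we denote by $s$ or $t$. We use the functions
$$
K=-\langle x,u\rangle,\qquad S=\langle q,u\rangle,\qquad R=\sum_pq_pe^{u_p},
$$
which are $C^1$ up to the boundary of $X$. In the interior $R=\sum q_p^2/x_p$. Since $\sum x_pe^{u_p}=1$, we have $K\ge0$ and $u_{\max}=\max u_p\ge0$. Hence
\begin{equation}\label{gap}
D=T(K+u_{\max})\ge T\max\{K,\,K+S\}.
\end{equation}

\begin{lemma}\label{l1}
$\dot K=R-1-S-K-\langle v,G'(x)v\rangle/T$.
\end{lemma}
\begin{Proof}
On $X$ we have $K=\ln\sum x_pe^{g_p}-\langle x,g\rangle$, so
$$
\dot K=\sum_pe^{u_p}v_p-\langle v,g\rangle+\langle q-x,\dot g\rangle .
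$$
The first term is $R-1$. As $\sum v_p=0$, we have $\langle v,g\rangle=\langle v,u\rangle=S+K$. Finally, $\dot g=-G'v/T$.
\end{Proof}

We now prove Theorem \ref{t1}. Since $\hat q(n)-q(x(n))\to0$,
$$
K(x(n+1))-K(x(n))=\gamma_n\big(\dot K(x(n))+o(1)\big).
$$
As $K$ is bounded, $\Av(\dot K)\to0$. Monotonicity gives $\langle v,G'v\rangle\ge0$, so by Lemma \ref{l1} and (\ref{gap})
$$
\Av(D)\le T\,\Av(u_{\max}+R-1-S)+o(1).
$$
Let $h(u)=e^u-1-u$, so that $R-1-S=\sum q_ph(u_p)$. The terms with $u_p\ge0$ contribute at most $h(u_{\max})$. A term with $u_p<0$ is at most $x_p|u_p|e^{u_p}\le x_p$. Therefore
$$
u_{\max}+R-1-S\le e^{u_{\max}}\le\sum_pe^{u_p}.
$$
Next, $x_p(n)>0$ for $n\ge2$, the functions $u_p$ are bounded, and $\hat q_p(n)\ge(1-o(1))x_p(n)e^{u_p}$. Thus
$$
\ln x_p(n+1)-\ln x_p(n)\ge\gamma_n\big(e^{u_p(x(n))}-1-o(1)\big).
$$
Since $x_p\le1$, summation gives $\limsup\Av(e^{u_p})\le1$ for each $p$. The theorem follows.

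\section{Proof of Theorem \ref{t2} and Corollary \ref{c1}}

Call a nonempty relatively open set $U\subset X$ a \emph{trap} if its closure $\overline U$ lies in the interior of $X$ and, for some $t_0>0$, the time-$t_0$ map of (\ref{ode}) sends $\overline U$ into $U$.

\begin{lemma}\label{l2}
Suppose that the solution of (\ref{ode}) from an interior point $x(1)$ enters a trap $U$, and that $\sup\gamma_n$ and $1/d$ are sufficiently small.

(a) If $D\ge\alpha$ for $t\ge t_*$ on all solutions from $\overline U$, then $\liminf D(x(n))\ge\alpha$.

(b) If $\int_0^tD\ge\alpha t-\alpha_0$ for $t\ge0$ on all such solutions, then $\liminf\Av(D)\ge\alpha$.
\end{lemma}
\begin{Proof}
On a compact subset of the interior and for large $d$, the maximum in (\ref{rec}) equals $x_p(n)$. There (\ref{rec}) is Euler's scheme for (\ref{ode}), whose error on a bounded time interval tends to zero with the steps. The image of $\overline U$ at time $t_0$ is a compact subset of $U$. By induction there are $n_1<n_2<\dots$ with $x(n_j)\in U$, such that the steps between $n_j$ and $n_{j+1}$ sum to a number in $[t_0,t_0+\sup\gamma_n]$.

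Since $\gamma_n\to0$, on any fixed time horizon the iterates after $n_j$ differ by $o(1)$, as $j\to\infty$, from the solution starting at $x(n_j)$. Every late iterate comes between $t_*$ and $t_*+t_0+1$ time units after some $n_j$, which proves (a). Cutting the sum at every $i$-th index $n_j$ gives $\liminf\Av(D)\ge\alpha-\alpha_0/(it_0)$ for each $i$, which proves (b).
\end{Proof}

Consider the costs (\ref{ring}) without the constant $2L$, which affects neither $q$ nor $D$. Put
$$
\ell=L/T\ge2000m^2,\qquad a_p=\ell(x_{p-1}-x_{p+1}),\qquad w_p=mx_pe^{g_p}.
$$
Then $q=w/\sum w_r$ and $g_p=a_p-\varphi/T$, where $\varphi$ and $\varphi'$ are evaluated at $x_p-1/m$. Differentiation gives
\begin{equation}\label{w}
\frac{\dot w_p}{w_p}=\ell(q_{p-1}-q_{p+1})+b_p,\qquad
b_p=\frac{q_p}{x_p}-1-\ln w_p+\ln(mx_p)+e_p,
\end{equation}
with $e_p=-(\varphi+\varphi'v_p)/T$. We mostly work under the condition
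\begin{equation}\label{box}
|mx_p-1|\le0.01,\qquad|\varphi|\le T/2,\qquad0\le\varphi'\le T/2\qquad\text{for all }p .
\end{equation}
It implies $|e_p|\le1$ and $|\ln w_p-a_p|\le1$. It holds whenever all $|x_p-1/m|\le14m/\ell$; for the cubic $\varphi$ note that $3L(14m/\ell)^2\le0.3\,T$.

The leading term in (\ref{w}) is, up to a change of time, the periodic Volterra lattice. We use its classical first integrals \cite{KM}, \cite{Bo} as Lyapunov functions. Call $J\subset\mathbb Z_m$ \emph{independent} if it contains no two neighbours, and write $w^J=\prod_{p\in J}w_p$. With sums over independent sets, including the empty set in the first sum, put
$$
\Phi=\ln\sum_Jw^J,\qquad Q=\sum_{|J|=2}q^J .
$$
A bound on $\Phi$ will keep $x$ almost uniform. A bound on $Q$ will keep $q$ concentrated on two neighbouring routes.

\begin{lemma}\label{l3}
At interior points where all $|e_p|\le1$,
\begin{align}
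\dot\Phi&\le-\Phi+1/\min_px_p+2m,\label{Phi}\\
\dot Q/Q&\le-\ln Q+\max_{\{p,r\}}\Big(\frac{q_p}{x_p}+\frac{q_r}{x_r}\Big)-2R+2\ln m+4+4\max_p|\ln(mx_p)|,\label{Q}
\end{align}
where $\{p,r\}$ ranges over independent pairs. Under (\ref{box}) we have $\dot\Phi\le-\Phi+3.1m$. If in addition $Q\le10^{-4}$, then $|q|\ge0.7$ and $\dot Q/Q\le-\ln Q-m/5$.
\end{lemma}
\begin{Proof}
For each $j$,
$$
\sum_{|J|=j}w^J\sum_{p\in J}(w_{p-1}-w_{p+1})=0 .
$$
Indeed, take the term $w^Jw_{p+1}$ with $p\in J$. If $p+2\in J$, it cancels the positive term belonging to $J$ and $p+2$. Otherwise it cancels the positive term belonging to $(J\setminus\{p\})\cup\{p+1\}$ and $p+1$. This pairing is a bijection. So the term with $\ell$ in (\ref{w}) contributes nothing to $\dot\Phi$ or $\dot Q$.

Draw $J$ with probability $w^Je^{-\Phi}$ and let $\pi_p$ be the probability that $p\in J$. Then $\dot\Phi=\sum\pi_pb_p$. The entropy of $J$ is $\Phi-\sum\pi_p\ln w_p$, and it is at most $m\ln2$. Also $\sum\pi_p\ln(mx_p)\le\sum mx_p=m$. This gives (\ref{Phi}).

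Now draw an independent pair $\{p,r\}$ with probability $q_pq_r/Q$. Then
$$
\dot Q/Q=E(b_p+b_r)-2\langle q,b\rangle .
$$
A constant common to all $b_p$ cancels, so we may replace $-1-\ln w_p$ by $-\ln q_p$. The entropy of the pair is at most $2\ln m$, whence $-E\ln(q_pq_r)\le2\ln m-\ln Q$. Together with $\sum q_p\ln q_p\le0$ this gives (\ref{Q}).

The cycle has no triangles, so $\sum q_pq_{p+1}\le1/4$ by the Motzkin--Straus inequality \cite{MS}. Hence $|q|^2=1-2\sum q_pq_{p+1}-2Q\ge0.49$ when $Q\le10^{-4}$. For an independent pair $q_p+q_r\le|q|+\sqrt Q$. Under (\ref{box}), the second and third terms on the right of (\ref{Q}) therefore sum to at most
$$
m\Big(\frac{|q|+0.01}{0.99}-\frac{2|q|^2}{1.01}\Big)\le-\frac m4 .
$$
The last three terms sum to at most $2\ln m+5$, which is at most $m/20$ for $m\ge401$.
\end{Proof}

\begin{lemma}\label{l4}
The set
$$
U=\big\{x\in X:\ \max_p|x_p-1/m|<14m/\ell,\ \ \Phi<4m,\ \ Q<e^{-m/6}\big\}
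$$
is a trap, and solutions from $\overline U$ lie in $U$ for all $t>0$.
\end{lemma}
\begin{Proof}
Steps of length two visit the whole cycle, because $m$ is odd. Also, the cycle is a union of three independent sets. These two facts give
\begin{equation}\label{osc}
\max_p|x_p-1/m|\le\frac1\ell\sum_pa_p^+,\qquad\sum_p(\ln w_p)^+\le3\Phi .
\end{equation}
Under (\ref{box}) it follows that $\sum a_p^+\le3\Phi+m$, which is at most $13m$ on $\overline U$. So the first inequality defining $U$ is strict on $\overline U$. By Lemma \ref{l3}, on $\overline U$ we have $\dot\Phi<0$ where $\Phi=4m$ and $\dot Q<0$ where $Q=e^{-m/6}$. This proves the invariance.

It remains to find a point of $U$. For odd $m$ the map $x\mapsto a$ is a bijection from $\{\sum x_p=1\}$ onto $\{\sum a_p=0\}$. Take $a_0=m/2$ and all other $a_p$ equal. Then $|x_p-1/m|\le m/(2\ell)$, $\Phi\le\sum\ln(1+w_p)<4m$, and $Q\le1-q_0\le me^{2-m/2}<e^{-m/6}$.
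\end{Proof}

For the sharp constant we need $q$ to sit on a single route most of the time.

\begin{lemma}\label{l5}
On solutions from $\overline U$, for all $p$ and $0\le s\le t$,
$$
\int_s^tq_p(1-q_p)\le C\Big(\frac{t-s}{m^2}+\frac1\ell\Big).
$$
\end{lemma}
\begin{Proof}
Put $\xi=\ln(q_{p+1}/q_{p-1})$ and $V=q_p\xi$. On $\overline U$ all $|a_r|\le13m$, so $|\xi|$, $|V|$ and all $|b_r|$ are at most $Cm$. By (\ref{w}),
\begin{align*}
\dot V&=q_p\xi\big(\ell(q_{p-1}-q_{p+1})+b_p-\langle q,b\rangle\big)\\
&\quad+q_p\big(\ell(2q_p-q_{p+2}-q_{p-2})+b_{p+1}-b_{p-1}\big).
\end{align*}
As $\ell\ge m^2$, this gives $q_p(q_{p+1}-q_{p-1})\xi\le Cq_p-\dot V/\ell$. The left side is nonnegative.

If $|\xi|\ge m/12$, then $q_{p+1}+q_{p-1}\le2|q_{p+1}-q_{p-1}|\le(24/m)(q_{p+1}-q_{p-1})\xi$. Otherwise $q_{p+1}+q_{p-1}\le2e^{|\xi|/2}\sqrt Q\le2e^{-m/24}$. In both cases
$$
q_p(1-q_p)\le q_p(q_{p+1}+q_{p-1})+Q\le\frac{24}m\Big(Cq_p-\frac{\dot V}\ell\Big)+3e^{-m/24}.
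$$
Now integrate. Since $q_p=x_p+\dot x_p$, we have $\int_s^tq_p\le1.01(t-s)/m+28m/\ell$, and the bound follows.
\end{Proof}

We now prove Theorem \ref{t2}. On $\overline U$ we have $R\ge0.49m/1.01$, $S\le\ln(m/0.99)$ and $\langle v,G'v\rangle/T\le|v|^2/2\le1$. Lemma \ref{l1} gives $\dot K\ge0.45m-K$. Therefore $D\ge TK\ge Tm/3$ for $t\ge2$. Further, by (\ref{gap}) and Lemma \ref{l1},
$$
\frac DT\ge R-2-\dot K=m-2+\frac{d}{dt}\Big(\sum_p\ln x_p-K\Big)-\sum_p\frac{q_p(1-q_p)}{x_p}.
$$
The bracket is bounded on $\overline U$. By Lemma \ref{l5}, $\int_0^tD\ge T(m-C)t-\alpha_0$, where $\alpha_0$ depends neither on $t$ nor on the solution. Lemma \ref{l2} yields both inequalities of the theorem for $x(1)\in U$.

Let now $\varphi=0$, so that $e_p=0$, and fix an interior initial flow with a unique cheapest route. By Lemma \ref{l2} it suffices to show that its solution enters $U$ when $\ell$ is large. Write $O(1)$ for quantities bounded independently of $\ell$. Initially $\Phi\le\ell+O(1)$ and $\ln Q\le-\kappa\ell+O(1)$ for some $\kappa>0$. Up to time $t_1=\ln(2000m)$ the coordinates are bounded below independently of $\ell$, because $\dot x_p\ge-x_p$. So (\ref{Phi}) and (\ref{Q}) give at time $t_1$
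$$
\Phi\le\frac{\ell}{2000m}+O(1),\qquad\ln Q\le-\frac{\kappa\ell}{2000m}+O(1).
$$
Using (\ref{osc}) and $a_p=\ln w_p+O(1)$, we obtain at that time, for large $\ell$,
$$
\Phi<\ell/(1000m),\qquad Q<e^{-m/6},\qquad\max_p|mx_p-1|<0.01 .
$$
These inequalities persist: the first two by Lemma \ref{l3}, and the third because $m(3\Phi+m)/\ell<0.004$. Since $\dot\Phi\le-\Phi+3.1m$, eventually $\Phi<4m$, and the solution is then in $U$. Theorem \ref{t2} is proved.

\medskip
To prove Corollary \ref{c1}, let $m$ be the largest odd number not exceeding $1/(30T)$. Take $L=2000m^2T$ and $\varphi(s)=Ts/2$. Up to a constant, the costs are $M(x-x^*)$, where $x^*$ is the uniform flow and $M$ has positive definite symmetric part. The same is then true of $M^{-1}$. On $\overline U$ these costs lie in the interior of the cube $B=[-15mT,15mT]^m$. For $x\in\mathbb R^m$ let $F(x)\in B$ be the unique solution of the strongly monotone variational inequality
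$$
\langle M^{-1}F(x)-(x-x^*),\,f-F(x)\rangle\ge0\quad\text{for all }f\in B .
$$
Adding the inequalities for two points gives
$$
\langle x-x',F(x)-F(x')\rangle\ge\big\langle M^{-1}(F(x)-F(x')),F(x)-F(x')\big\rangle ,
$$
so $F$ is monotone and Lipschitz. Near $\overline U$ it equals $M(x-x^*)$. Convolve $F$ with a smooth even probability density of small support and add $3/2$ to each coordinate. The resulting costs are smooth and monotone, take values in $[1,2]$, and give the same $q$ and $D$ near $\overline U$. Finally, $Tm/3>0.01$.

\section{Proof of Theorem \ref{t3}}\label{s4}

By scaling the costs we may take $T=1$. Call a network with $m$ routes \emph{$\theta$-good}, where $0<\theta\le1$, if for every $\delta>0$ it has linear skew-symmetric arc costs and a trap $U$ such that all solutions from $\overline U$ satisfy
\begin{equation}\label{good}
|mx_p-1|\le\delta,\qquad m\int_s^tqq^\top\succeq\big(\theta(t-s)-\delta\big)I\quad(0\le s\le t\le s+1).
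\end{equation}
Taking traces gives $\int_s^tR\ge\theta m(t-s)-Cm\delta(1+t-s)$ for all $s\le t$. Integration by parts then gives
\begin{equation}\label{R}
\int_0^te^{s-t}R\,ds\ge\theta m(1-e^{-t})-Cm\delta .
\end{equation}

\begin{lemma}\label{l6}
For large odd $m$, the network of $m$ parallel arcs is $(1-C/m)$-good.
\end{lemma}
\begin{Proof}
Use Lemma \ref{l4} with $\varphi=0$ and large $\ell$. The quadratic form of $\operatorname{diag}(q)-qq^\top$ is $\sum_{p<r}q_pq_r(c_p-c_r)^2\le2\sum q_p(1-q_p)c_p^2$. Hence
$$
qq^\top\succeq\operatorname{diag}\big(q_p-2q_p(1-q_p)\big).
$$
For $t-s\le1$ we have $m\int_s^tq_p\ge t-s-Cm^2/\ell$, because $q_p=x_p+\dot x_p$. It remains to apply Lemma \ref{l5}.
\end{Proof}

Each added triple of arcs will carry a fast rock--paper--scissors oscillation
\begin{equation}\label{rps}
\dot\eta_i=\eta_i(\eta_{i-1}-\eta_{i+1}),\qquad i\in\mathbb Z_3,\quad\eta_i>0,\quad\sum\eta_i=1 .
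\end{equation}
This system preserves $H=-\frac13\sum\ln(3\eta_i)$. Each level $H>0$ is a convex closed curve and a single periodic orbit. Let $[\,\cdot\,]$ denote the time average over this orbit.

\begin{lemma}\label{l7}
We have $[\eta_i]=1/3$. The matrix $3[\eta\eta^\top]$ has eigenvalues $1,\beta,\beta$, where $2\beta=3[|\eta|^2]-1$ and $1-5/H\le\beta\le1$.
\end{lemma}
\begin{Proof}
The cyclic shift preserves the system and the orbit. This gives the mean and the eigenvalues, and clearly $\beta\le1$. It also shows that each $\eta_i$ takes values $\ge1/3$ and values $\le e^{-H}/3$. As $|\dot\eta_i/\eta_i|\le1$, the period is at least $2H$. By convexity the variation of $\eta_i$ over a period is at most $2$, so $[|\dot\eta_i|]\le1/H$. Moreover,
$$
\eta_i(1-\eta_i)=|\dot\eta_i|+2\eta_i\min\{\eta_{i-1},\eta_{i+1}\}\le|\dot\eta_i|+2\sqrt{\eta_0\eta_1\eta_2},
$$
and the last term equals $2e^{-3H/2}/\sqrt{27}\le0.1/H$. Thus $1-\beta=\frac32\sum[\eta_i(1-\eta_i)]\le5/H$.
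\end{Proof}

\begin{lemma}\label{l8}
Let a network $\Gamma$ with $m\ge401$ routes be $\theta$-good, $\theta\ge1/2$. Then $\Gamma$ followed by three parallel arcs is $\theta(1-25/m)$-good.
\end{lemma}
\begin{Proof}
Fix a small $\delta$, and the corresponding costs and trap $U$ on $\Gamma$, with return time $t_0$. Let $z_i$ be the flows on the new arcs. Give these arcs the costs $-a_i$, where $a_i=\Lambda(z_{i-1}-z_{i+1})$. After $\delta$ we shall choose a time $t_1$, then a small $\rho$, and finally a large $\Lambda$. Constants in $O(\cdot)$ may depend on the earlier choices.

Write the flow on route $(p,i)$ as $z_ix^i_p$ with $x^i\in X$. The flow on $\Gamma$ is $x=\sum z_ix^i$. With $g=g(x)$ put
$$
Z_i=\sum_px^i_pe^{g_p},\quad q^i_p=\frac{x^i_pe^{g_p}}{Z_i},\quad R_i=\sum_p\frac{(q_p^i)^2}{x_p^i},\quad\eta_i=\frac{z_iZ_ie^{a_i}}{\sum_jz_jZ_je^{a_j}} .
$$
Route $(p,i)$ is chosen with probability $\eta_iq^i_p$. Equation (\ref{ode}) for the new network gives $\dot z=\eta-z$, $\dot x=\sum\eta_iq^i-x$ and
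\begin{gather*}
\dot x^i=\frac{\eta_i}{z_i}(q^i-x^i),\qquad
\frac{\dot\eta_i}{\eta_i}=\Lambda(\eta_{i-1}-\eta_{i+1})+b_i-\langle\eta,b\rangle,\\
b_i=\frac{\eta_i}{z_i}R_i-\ln\frac{\eta_i}{z_i}+\ln Z_i+\langle q^i,\dot g\rangle .
\end{gather*}
In particular $\dot H=\langle\eta,b\rangle-\frac13\sum b_i$ does not contain $\Lambda$.

\emph{Step 1. Averaging.} Suppose that the $x^i$ stay in a fixed compact subset of the interior of $X$, that $m/6\le H\le4m$, and that all $z_i\ge1/6$. By the definition of $\eta$, the differences of the $a_i$ are then bounded. Hence
$$
3z_i-1=(a_{i+1}-a_{i-1})/\Lambda=O(1/\Lambda).
$$
So the condition on $z$ cannot be the first to fail. We may also replace $z_i$ by $1/3$, and $x$ by $\bar x=\frac13\sum x^i$, in $\dot x^i$ and $b_i$, with error $O(1/\Lambda)$.

We now use single-frequency averaging \cite[Chapter 4]{Ar}. One revolution of $\eta$ takes time of order $1/\Lambda$. During it $x^i$ and $H$ change by $O(1/\Lambda)$, and $\eta$ stays within $O(1/\Lambda)$ of a solution of (\ref{rps}) run at speed $\Lambda$. So replacing a smooth function of $(x^0,x^1,x^2,\eta)$ by its orbit average changes its integral by $O(\Lambda^{-2})$ per revolution, and by $O(1/\Lambda)$ on a bounded time interval. By Gronwall's inequality, on such an interval $(x^0,x^1,x^2,H)$ stays within $O(1/\Lambda)$ of the solution of
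\begin{equation}\label{av}
\dot x^i=q^i-x^i,\qquad\dot H=\Big[\langle\eta,b\rangle-\tfrac13\sum b_i\Big]\qquad(z_i=1/3,\ x=\bar x).
\end{equation}
This holds uniformly, as long as the latter solution keeps a fixed distance from the boundary of the region above.

\emph{Step 2. The amplitude.} The set $x^0=x^1=x^2$ is invariant for (\ref{av}). On it $\bar x$ solves (\ref{ode}) for $\Gamma$, and $b_i=3R\eta_i-\ln(3\eta_i)$ up to a term independent of $i$. Therefore
$$
\dot H=2\beta R-H-\Big[\sum\eta_i\ln(3\eta_i)\Big],
$$
where the last bracket lies between $0$ and $\ln3$. Start with $\bar x\in\overline U$ and $m/4\le H\le3m$. Since $R\le m/(1-\delta)$, we have $H<3m$ for $t>0$. While $H\ge m/5$ we have $\beta\ge0.9$, and (\ref{R}) gives
$$
H(t)\ge m/4+(1-e^{-t})m/2-Cm\delta .
$$
For small $\delta$ it follows that $H\ge0.24m$ always, and that $H>m/4$ for $t\ge1$.

\emph{Step 3. The three vectors $x^i$ stay close.} Write $x^i_p=\bar x_p(1+c^i_p)$, so that $\sum_ic^i=0$. In (\ref{av}) we have $q^i_p=q_p(1+c^i_p)/(1+\langle q,c^i\rangle)$ with $q=q(\bar x)$. Hence
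$$
\dot{\bar x}=q-\bar x+O(|c|^2),\qquad\dot c^i=-Ac^i+O(|c|^2),\qquad A=\operatorname{diag}(1/\bar x_p)\,qq^\top .
$$
On solutions of (\ref{ode}) from $\overline U$ we have $\|A\|\le2m$ and $\|A-mqq^\top\|\le2m\delta$. In time $\sigma\le1/m$, a solution of $\dot\zeta=-A\zeta$ moves by at most $Cm\sigma|\zeta|$. So (\ref{good}) gives
$$
|\zeta(s+\sigma)|^2\le\big(1-2\theta\sigma+C\delta+Cm^2\sigma^2\big)|\zeta(s)|^2 .
$$
Take $\sigma$ to be a small multiple of $m^{-2}$. If $\delta$ is small in terms of $m$, the factor is at most $1-\sigma/2$. We can thus choose a multiple $t_1\ge1$ of $t_0$ such that always $|\zeta(t_1)|\le|\zeta(0)|/4$.

Consider the solutions of (\ref{av}) that start in the closure of the region
\begin{equation}\label{reg}
\bar x\in U,\qquad|c|<\rho,\qquad m/4<H<3m .
\end{equation}
On $[0,t_1+1]$ they stay within $O(\rho)$ of the solutions of Step 2, and $|c(t_1)|\le\rho/4+O(\rho^2)$. For small $\rho$, the time-$t_1$ map of (\ref{av}) therefore sends the closure of (\ref{reg}) into a compact subset of (\ref{reg}).

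\emph{Step 4. The new trap.} Let $U^+$ be the set of flows on the new network that satisfy (\ref{reg}) and have all $z_i>1/6$. It is open. For large $\Lambda$ it is nonempty: take $x^0=x^1=x^2\in U$ and prescribe a vector $a$ with zero sum such that the probability vector proportional to $e^{a_i}$ has $H=m$. By Steps 1 and 3, for large $\Lambda$ the set $U^+$ is a trap with return time $t_1$.

It suffices to check (\ref{good}) on $[0,t_1+1]$. There
$$
|3mz_ix^i_p-1|\le\delta+O(\rho)+O(1/\Lambda).
$$
Up to errors $O(\rho)+O(1/\Lambda)$, the new choice vector is $q\otimes\eta$, with $q$ taken along the solution of Step 2. By Step 1, up to such errors the new matrix integral in (\ref{good}) equals
$$
\int_s^tmqq^\top\otimes3[\eta\eta^\top]\ \succeq\ \Big(1-\frac{25}m\Big)\big(\theta(t-s)-\delta\big)I .
$$
Here we used Lemma \ref{l7} and $H\ge m/5$. So for small $\rho$ and large $\Lambda$ the new network satisfies (\ref{good}) with $\theta(1-25/m)$ and $2\delta$ in place of $\theta$ and $\delta$.
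\end{Proof}

We now prove Theorem \ref{t3}. Let $m_0$ be large and odd. Since $\sum_j25/(3^jm_0)\le38/m_0$, Lemmas \ref{l6} and \ref{l8} show that every $\Gamma_k$ is $\theta$-good with $\theta=1-C/m_0$, where $C$ does not depend on $k$. For skew-symmetric costs Lemma \ref{l1} reads $\dot K=R-1-S-K$, and $S\le\ln(2m)$ on the solutions in (\ref{good}). By (\ref{R}),
$$
D\ge K\ge(1-e^{-t})\big(\theta m-1-\ln(2m)\big)-Cm\delta .
$$
Choose $m_0$ large and $\delta$ small in terms of $\varepsilon$. Then $D\ge(1-\varepsilon/2)m$ after some time $t_*$, on all solutions from the closure of the trap $U$.

Finally add $\mu y_e$ to the cost of each arc, which makes the arc costs strongly monotone. For small $\mu>0$ the set $U$ is still a trap with the same return time $t_0$, and $D\ge(1-\varepsilon)m$ on $[t_*,t_*+t_0]$ for all solutions from $\overline U$. Since solutions return to $U$, the bound holds for all $t\ge t_*$. Adding the same large constant to all arc costs makes them positive and changes nothing else, as every route has $k+1$ arcs. Lemma \ref{l2}(a) completes the proof.

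\medskip
We close with the known result used for comparison in Section 1. It describes the rule without the popularity factor.

\begin{theorem}[Hofbauer--Sandholm \cite{HS07}, \cite{HS}]
Let $G$ be $C^1$ and monotone, and let $T>0$. Then the equation
$$
\dot x_p=\frac{e^{-G_p(x)/T}}{\sum_re^{-G_r(x)/T}}-x_p
$$
has a unique rest point in $X$, and this point attracts all solutions.
\end{theorem}

At this rest point $G_p-\min_rG_r\le T\ln(1/x_p)$, so $D\le T\ln m$. On the network of Theorem \ref{t3}, drivers who ignore popularity therefore lose at most $T(\ln m_0+k\ln3)$ in the limit, while drivers who imitate can lose about $T\,3^km_0$ forever.

\end{document}
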